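\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,a4wide}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\bX{\boldsymbol{X}}
\newcommand\bY{\boldsymbol{Y}}
\newcommand\bx{\boldsymbol{x}}
\newcommand\nus{\boldsymbol{\nu}^*}
\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\Zset{\mathbb{Z}}
\newcommand\Rset{\mathbb{R}}
\newcommand\cP{\mathcal{P}}
\newcommand\cH{\mathcal{H}}
\newcommand\exc{\mathcal{E}}
\newcommand\cst{\mathrm{cst}}
\newcommand\var{\mathrm{var}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}
\newcommand\convd{\stackrel{\rm d}{\longrightarrow}}
\newcommand\convp{\stackrel{\pr}{\longrightarrow}}
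\newcommand\hr{\widehat r}
\newcommand\fr{\check r}
\newcommand\tH{\widetilde H}

\begin{document}
\title{Choosing the run length: optimal automatic declustering\\ for regularly varying time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Runs estimators of cluster indices need a run length. We give a rule without tuning constants that computes it from the exceedance times. For $\beta$-mixing series the resulting estimators obey the same central limit theorem as with a correctly chosen deterministic run length. For max-stable series with clustering, the rule is asymptotically as accurate as the best run length in hindsight. It also attains the minimax rate among all declustering methods, without knowledge of the range of dependence. Finally, we find the limit laws for the automatic declustering of Ferro and Segers. They contain an extra error term, are in general not Gaussian, and are not reproduced by the accompanying bootstrap.
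\end{abstract}

\section{Introduction}
Let $\bX=\{\bX_j,j\in\Zset\}$ be an $\Rset^d$-valued time series which is stationary and regularly varying. Let $u_n$ be a threshold, and put $p_n=\pr(|\bX_0|>u_n)$ and $k_n=np_n$. We always assume that $p_n\to0$ and $k_n\to\infty$. Exceedances of $u_n$ arrive in clusters, whose features are summarized by the \emph{cluster indices}
\[
\nus(H)=\lim_{n\to\infty}\frac{\E[H((\bX_1,\dots,\bX_{r_n})/u_n)]}{r_np_n}\;,
\]
where $r_n\to\infty$ and $r_np_n\to0$. With $\exc(\bx)=\sum_j\ind{|\bx_j|>1}$, standard choices of $H$ are:
\begin{itemize}
\item $H=\ind{\exc\ge1}$, which gives the (candidate) extremal index $\vartheta$;
\item $H=\ind{\exc=m}$, which gives the cluster size distribution;
\item $H(\bx)=\ind{\sum_j(x_j-1)_+>\eta}$ for $d=1$, which gives the stop-loss index.
\end{itemize}
The ratio $\mu(H)=\nus(H)/\vartheta$ is the mean of $H$ over a typical cluster.

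The runs method puts two successive exceedances in the same cluster when they are at most $r$ apart. For the extremal index it was studied in \cite{hsing,smith,weissman,neblung}. Cissokho and Kulik \cite{runs} treated general $H$. For a suitable deterministic run length $r_n$ they proved that the runs estimators $\widehat{\boldsymbol\xi}^*_{n,r_n}(H)$ satisfy
\begin{equation}\label{eq:ck}
\sqrt{k_n}\,\big\{\widehat{\boldsymbol\xi}^*_{n,r_n}(H)-\nus(H)\big\}\convd N\big(0,\nus(\{H-\nus(H)\exc\}^2)\big)\;.
\end{equation}
Disjoint and sliding blocks estimators have the same limit \cite{drees,book,sliding}.

Which run lengths are suitable depends on the unknown dependence of the series. A short run length splits clusters and a long one merges them. The simulations in \cite{runs} show large biases, for which that paper has no formula. So \eqref{eq:ck} cannot be applied until we know how to choose $r$.

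The best known answer is the automatic declustering of Ferro and Segers \cite{ferro}. They estimate $\vartheta$ from the moments of the interexceedance times, choose the run length that gives the corresponding number of clusters, and obtain confidence intervals by a bootstrap. Limit laws for such moment estimators are given in \cite{robert}. We know of none for averages over the clusters that the scheme produces, or for its bootstrap. Other proposals select the run length by a misspecification test \cite{suveges,fukutome}. The rigorous result closest to ours is due to Cai \cite{cai}. It concerns the extremal index of a $\phi$-mixing series for which some \emph{fixed} run length, below a known bound, is adequate. As shown there, this excludes ARCH processes. The estimators of $\vartheta$ in \cite{berghaus} need no run length, but they do not identify clusters.

Let $C_r$ be the number of clusters obtained with run length $r$. We propose
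\begin{equation}\label{eq:rule}
\hr=\min\Big\{r\ge0:\ C_r-C_t\le \frac{2C_r^2}{n}\,(t-r)\ \text{ for all }t>r\Big\}\;,
\end{equation}
where $r$ and $t$ are integers. Raising the run length from $r$ to $t$ closes $C_r-C_t$ gaps. If $C_r$ clusters were scattered at random over $\{1,\dots,n\}$, about $C_r^2(t-r)/n$ gaps would be closed by accident. The rule stops when every further increase appears to do at least as much harm as good. Comparing one candidate with all larger ones is an idea of Lepski \cite{lepski}, although here there is no constant to calibrate.

We prove the following.
\begin{itemize}
\item The rule adapts to the unknown mixing rate, for all bounded functionals of the cluster at once, and \eqref{eq:ck} remains true with $\hr$ (Theorem~\ref{thm:main}). Proposition~\ref{prop:bias} gives the bias caused by too long a run length.
\item In max-stable models the true clusters are defined, so errors can be counted. To first order, $\hr$ makes no more errors than a run length chosen with knowledge of the truth. No mixing rate or second order condition is needed (Theorem~\ref{thm:oracle}). No declustering method has a better minimax rate (Theorem~\ref{thm:minimax}).
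\item The Ferro--Segers scheme adds an independent error of the same order as the sampling error. The limit law is in general not Gaussian, and may fail to exist (Theorem~\ref{thm:fs}). Their bootstrap is inconsistent, even for a $1$-dependent series (Theorem~\ref{thm:boot}).
\end{itemize}

Definitions are collected in Section~\ref{sec:prel} and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:examples} works out examples, and the proofs occupy Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
The facts on regular variation used below can be found in \cite{basrak} and \cite[Chapters 5 and 6]{book}.

\subsection{Notation}
We write $\bx_{i,j}=(\bx_i,\dots,\bx_j)$ and $\bx^*_{i,j}=\sup_{i\le l\le j}|\bx_l|$. Finite sequences are padded with zeros and viewed as elements of $\ell_0$, the space of sequences vanishing at infinity, with the uniform norm. We put $\|H\|=\sup|H|$ and $z_-=\max(-z,0)$, and $\cst$ is an absolute constant. The index $n$ of $k_n$ and $p_n$ is often dropped. When $k$ is an integer, $\widehat u_n$ is the $(k+1)$th largest of $|\bX_1|,\dots,|\bX_n|$.

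\subsection{Tail process and cluster indices}
Let $\alpha$ be the tail index. The tail process $\bY$ is the finite-dimensional limit of $\bX/x$ given $|\bX_0|>x$, as $x\to\infty$. Under Assumption~\ref{hyp} below, $\bY\in\ell_0$ almost surely and $\vartheta=\pr(\bY^*_{-\infty,-1}\le1)>0$. Let $\bY^\circ$ have the law of $\bY$ given $\bY^*_{-\infty,-1}\le1$. For $H$ vanishing on $\{\exc=0\}$,
\[
\mu(H)=\E[H(\bY^\circ)]\;,\qquad \nus(H)=\vartheta\mu(H)\;.
\]
Moreover $\nus(\exc)=1$, and $\pr(|\bY_j|=1)=0$ for all $j$.

\subsection{Classes of functions}
\begin{itemize}
\item $\cH$ consists of the bounded measurable shift-invariant $H$ that vanish on $\{\exc=0\}$ and otherwise depend only on the stretch from the first to the last exceedance of $1$; cf.\ \cite{drees}.
\item $\cH_c$ consists of the $H\in\cH$ that are almost surely continuous at $\bY^\circ$.
\item $\cH_0\subset\cH_c$ consists of the $H\in\cH$ that are functions of the ordered list of exceeding coordinates, and as such are almost surely continuous at the list of $\bY^\circ$ and at the concatenation of two independent copies of it. The mean of $H$ at this concatenation is denoted by $\mu_2(H)$.
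\end{itemize}
The three functionals of the Introduction belong to $\cH_0$. We set
\[
\sigma^2=\mu(H^2)-\mu(H)^2\;,\qquad \delta=\mu_2(H)-\mu(H)\;.
\]

\subsection{Runs declustering and runs statistics}\label{sec:runs}
Fix a threshold $w$. Let $N$ be the number of \emph{exceedance times}, that is, of $i\in\{1,\dots,n\}$ with $|\bX_i|>w$. The distances $T_1,\dots,T_{N-1}$ between successive exceedance times are the \emph{gaps}. Cutting at all gaps larger than $r$ gives a partition $\cP_r$ of the exceedance times into $C_r$ clusters. For $H\in\cH$ put
\[
S_r(H)=\sum_{I\in\cP_r}H(\bX_{\min I,\max I}/w)\;,\qquad \overline H_r=S_r(H)/C_r\;.
\]
Then $S_r(H)/k$ estimates $\nus(H)$, and $\overline H_r$ estimates $\mu(H)$. Closing one gap replaces two clusters by one, so
\begin{equation}\label{eq:lip}
|\cP_r\triangle\cP_t|\le3|C_r-C_t|\;,\qquad |S_r(H)-S_t(H)|\le3\|H\|\,|C_r-C_t|\;.
\end{equation}

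The estimators of \cite{runs} use an anchoring map, which selects the first exceedance, the last exceedance or the first maximum of a window. Fix any of the three. Call an exceedance time $i\in(r,n-r]$ an \emph{anchor} if it is the position selected in $\bX_{i-r,i+r}/w$, and put
\[
A_r(H)=\sum_{i\text{ anchor}}H(\bX_{i-r,i+r}/w)\;.
\]
The estimator in \eqref{eq:ck} is $A_{r_n}(H)/k$ at $w=\widehat u_n$. Two facts follow from the definitions. Distinct anchors are more than $r$ apart. A cluster of $\cP_r$ that lies in $(r,n-r]$ and has diameter at most $r$ contains exactly one anchor, and contributes equally to $A_r(H)$ and $S_r(H)$.

\subsection{Anticlustering and mixing}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(\bX_i,i\le0)$ and $\sigma(\bX_i,i\ge j)$. For integers $1\le\ell_n\le n$ we put
\begin{equation}\label{eq:Delta}
r_n=2\ell_n\;,\qquad \Delta_n=1+\frac{k_n^2\ell_n}{n}+\frac{n\beta_{\ell_n}}{\ell_n}\;.
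\end{equation}
The second term accounts for merged clusters and the third for split ones. The sequence $\ell_n$ appears only in assumptions and proofs. It is not used to compute $\hr$.

\begin{hypothesis}\label{hyp}
The series is regularly varying, $r_n\to\infty$, $\Delta_n=o(k_n)$, and for all $x,y>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\pr\Big(\max_{m\le|j|\le r_n}|\bX_j|>u_nx\ \Big|\ |\bX_0|>u_ny\Big)=0\;.
\]
\end{hypothesis}
Under this anticlustering condition, $\bX_{-r_n,r_n}/(su_n)$ given $|\bX_0|>su_n$ converges weakly to $\bY$ in $\ell_0$, for every $s>0$ \cite[Theorem 6.1.4]{book}. Hence, for $H\in\cH_c$,
\begin{equation}\label{eq:tail}
p_n^{-1}\,\E\big[H(\bX_{0,r_n}/(su_n))\ind{\bX^*_{-r_n,-1}\le su_n<|\bX_0|}\big]\to s^{-\alpha}\nus(H)\;.
\end{equation}
The bias condition for cluster averages is
\begin{equation}\label{eq:bias}
\mu_n(H):=\E\big[H(\bX_{0,r_n}/u_n)\mid \bX^*_{-r_n,-1}\le u_n<|\bX_0|\big]=\mu(H)+o(k_n^{-1/2})\;.
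\end{equation}

\section{Limit theorems for data-driven run lengths}\label{sec:results}
Throughout, $\hr$ is given by \eqref{eq:rule} at the threshold in use. It exists because $r=n$ qualifies. It is either zero or one of the observed gaps, and only observed gaps need to be tried for $t$.

\subsection{Adaptation and central limit theorem}
\begin{theorem}\label{thm:main}
Let $\bX$ be any stationary series and $\ell_n$ any sequence as in \eqref{eq:Delta}. At the threshold $u_n$,
\begin{equation}\label{eq:main}
|\cP_{\hr}\triangle\cP_{r_n}|=O_P(\Delta_n)\;,\qquad
\sup_{H\in\cH,\,\|H\|\le1}|S_{\hr}(H)-A_{r_n}(H)|=O_P(\Delta_n)\;.
\end{equation}
Under Assumption~\ref{hyp}, \eqref{eq:main} also holds at the threshold $\widehat u_n$. If in addition $\Delta_n=o(\sqrt{k_n})$, then:
\begin{enumerate}[(i)]
\item At $\widehat u_n$, for every $H\in\cH$ for which \eqref{eq:ck} holds,
\[
\sqrt{k_n}\,\big\{S_{\hr}(H)/k_n-\nus(H)\big\}\convd N\big(0,\nus(\{H-\nus(H)\exc\}^2)\big)\;.
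\]
\item At $u_n$, for every $H\in\cH_c$ satisfying \eqref{eq:bias},
\[
\sqrt{C_{\hr}}\,\big\{\overline H_{\hr}-\mu(H)\big\}\convd N(0,\sigma^2)\;,
\]
and the empirical variance of $H$ over the clusters of $\cP_{\hr}$ converges in probability to $\sigma^2$.
\end{enumerate}
\end{theorem}
It is thus enough that a good run length exists. In (ii), confidence intervals may be computed as if the clusters were an i.i.d.\ sample. The next result describes a run length that is too long.

\begin{proposition}\label{prop:bias}
Let Assumption~\ref{hyp} hold with $\Delta_n=o(\sqrt{k_n})$. Let $H\in\cH_0$, and let $t_n\ge r_n$ be integers with $\sqrt{k_n}\,t_np_n\to y\in[0,\infty)$. At the threshold $u_n$, for each of the three anchoring maps,
\[
k_n^{-1/2}\{A_{t_n}(H)-S_{\hr}(H)\}\convp y\,\vartheta^2\{\mu_2(H)-2\mu(H)\}\;.
\]
The same holds with $S_{t_n}(H)$ in place of $A_{t_n}(H)$.
\end{proposition}
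For the extremal index the estimator is shifted by $-\vartheta^2t_np_n$; compare the bias analysis in \cite{smith}. The sign agrees with the simulations in \cite{runs}.

\subsection{Optimality}
To count errors we need a model with true clusters. Let $\Lambda$ be a $\sigma$-finite measure on the non-negative elements of $\ell_0$, with $\int\exc(f/u)\Lambda(\mathrm df)<\infty$ for all $u>0$. Let $\{(t_i,f_i)\}$ be a Poisson process whose intensity is the product of counting measure on $\Zset$ and $\Lambda$. We call
\[
X_j=\sup_i f_i(j-t_i)\;,\qquad j\in\Zset\;,
\]
a \emph{storm process}. At the threshold $u_n$, its \emph{storms} are the non-empty sets $\{j:f_i(j-t_i)>u_n\}$. They start at some rate $\lambda$ per site, and are translates of independent copies of a finite random set $F$ with $\min F=0$.

If $\Lambda$ is homogeneous, the process is a max-stable mixed moving maximum. Every cluster measure of a non-negative series arises in this way \cite{dhs}. In this case the law of $F$ does not depend on the threshold, and $\E|F|=1/\vartheta$.

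A \emph{link} of a set of integers is a pair of successive elements. The \emph{true links} are the links of storms whose left end is in $\{1,\dots,n\}$. A \emph{declustering} is any partition of the exceedance times computed from $X_1,\dots,X_n$, possibly with randomization. Its \emph{loss} is the number of its links that are not true, plus the number of true links that it misses. We write $L(r)$ for the loss of $\cP_r$.

\begin{theorem}\label{thm:oracle}
Consider any max-stable storm process with $\vartheta<1$, and let $\omega_n=\min_{r\ge0}\E[L(r)]$. Then $L(\hr)=O_P(1+\omega_n)$. If $\omega_n\to\infty$, which is the case when $k_n^2/n\to\infty$, then
\[
L(\hr)=\min_{r\ge0}L(r)+o_P(\omega_n)\;.
\]
\end{theorem}

We now compare $\hr$ with arbitrary declusterings. Let $b=(b_j)_{j\ge1}$ be non-increasing, with $0<b_1<\infty$ and $b_j\to0$. Let $\mathcal M(p,b)$ be the class of storm processes such that
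\[
\lambda\,\E|F|\le p\;,\qquad \lambda\,\E(\max F-j+1)_+\le b_j\quad\text{for all }j\ge1\;.
\]
The left side of the second inequality is the mean number of storms that meet both $(-\infty,0]$ and $[j,\infty)$. So $b_j$ plays the role of $\beta_j$; cf.\ \cite{eyi}. Put
\[
\Delta_n(b)=\min_{\ell\ge1}\Big\{\frac{k_n^2\ell}{n}+\frac{nb_\ell}{\ell}\Big\}\;.
\]

\begin{theorem}\label{thm:minimax}
Let $p_n=k_n/n\to0$ and $\Delta_n(b)\to\infty$.
\begin{enumerate}[(i)]
\item $L(\hr)=O_P(\Delta_n(b))$, uniformly over $\mathcal M(p_n,b)$.
\item There are processes in $\mathcal M(p_n,b)$ under which every declustering has loss at least $\Delta_n(b)/40$ with probability tending to one.
\end{enumerate}
\end{theorem}
The minimax rate is $k^2/n$ if $b$ has finite support, $(k^2/n)\log(n/k)$ if $b$ is geometric, and $k(k/n)^{\gamma/(\gamma+2)}$ if $b_j=j^{-\gamma}$. The single rule \eqref{eq:rule} attains all these rates.

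\subsection{The Ferro--Segers scheme}
Here the threshold is $u_n$. The scheme of \cite{ferro} computes
\[
\check\vartheta=\frac{2\{\sum_i(T_i-1)\}^2}{(N-1)\sum_i(T_i-1)(T_i-2)}\;,\qquad K=\lfloor\check\vartheta N\rfloor+1\;,
\]
and cuts the $K-1$ largest gaps, cutting fewer in case of ties. This is runs declustering with
\[
\fr=\min\{r\ge0: C_r\le K\}\;.
\]
In \cite{ferro} the estimator is also truncated at one, which does not alter the partition. A different formula is used there when all gaps are at most $2$, an event of vanishing probability.

We assume that
\begin{equation}\label{eq:rates}
n\beta_{\ell_n}/\ell_n\to0\;,\qquad (\ell_n+\log^2k_n)\,\Delta_n=o(\sqrt{k_n})\;.
\end{equation}
The limit is explicit when gaps inside clusters are essentially bounded.

\begin{definition}
Let $m\ge0$ be an integer and $T=\inf\{j\ge1:|\bX_j|>u_n\}$. Condition $\mathcal G(m)$ holds if
$\sqrt{k_n}\,\pr(m<T\le r_n\mid|\bX_0|>u_n)\to0$ and, when $m\ge1$, the exceedances of $\bY^\circ$ have a gap equal to $m$ with positive probability.
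\end{definition}
Below, $G,Z,G^*,Z^*$ are independent standard normal variables.

\begin{theorem}\label{thm:fs}
Let Assumption~\ref{hyp} and \eqref{eq:rates} hold, and let $H\in\cH_0$ satisfy \eqref{eq:bias}. Every subsequence has a further subsequence along which
\[
\sqrt{\vartheta k_n}\,\big(\overline H_{\hr}-\mu(H),\ \overline H_{\fr}-\mu(H)\big)\convd\big(\sigma G,\ \sigma G+\Psi(Z)\big)\;,
\]
where $\Psi$ is a deterministic function with $\Psi(z)=\delta|z|$ for $z\le0$. Under $\mathcal G(m)$ the whole sequence converges, with $\Psi(z)=\delta z_-$.
\end{theorem}
Every limit law of the Ferro--Segers estimator therefore has second moment at least $\sigma^2+\delta^2/2$, against $\sigma^2$ for $\hr$. The reason is that $K$ misses the number of clusters by an amount of order $\sqrt k$. When $K$ is too small, that many pairs of unrelated clusters are merged.

The bootstrap of \cite{ferro} draws $C_{\fr}$ clusters with replacement from $\cP_{\fr}$, together with their internal gaps. Independently, it draws $C_{\fr}-1$ gaps with replacement from those larger than $\fr$. It interlaces the two lists and applies the whole scheme again. Let $\overline H^*$ be the resulting cluster average, and $q_a^*$ its conditional $a$-quantile.

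\begin{theorem}\label{thm:boot}
Assume the conditions of Theorem~\ref{thm:fs} and $\mathcal G(m)$. The conditional law of $\sqrt{\vartheta k_n}(\overline H^*-\overline H_{\fr})$ given the data converges in distribution to the conditional law, given $Z$, of
\[
\sigma G^*+\delta\{(Z+Z^*)_--Z_-\}\;.
\]
If $\delta\ne0$, this law is random and the bootstrap is inconsistent. If $\sigma>0$ and $\delta>0$, then for every $a\in(0,1)$,
\[
\lim_{n\to\infty}\pr\big(\mu(H)<q^*_a\big)>a\;.
\]
The limit depends only on $a$ and $\sigma/\delta$, and tends to $a\{1+\log(1/a)\}$ as $\sigma/\delta\to0$.
\end{theorem}
A nominal one-sided error of $2.5\%$ can thus be close to $11.7\%$. The random limit has the form found by Andrews \cite{andrews} for a parameter on a boundary, although here $\vartheta$ and $\mu(H)$ may be interior points.

\subsection{Comments on the conditions}
The condition $\Delta_n=o(\sqrt k)$ has two parts. The first is $\sqrt k\,r_np\to0$. By Proposition~\ref{prop:bias}, this is the scale at which merging starts to bias a runs estimator. The second is $n\beta_{r_n/2}/r_n=o(\sqrt k)$. Apart from the halving of the lag, it is weaker than the condition $n\beta_{r_n}/r_n\to0$ of \cite{runs}. Sufficient conditions for \eqref{eq:ck} are given in \cite[Theorem 3.5]{runs}. None of our proofs depends on that theorem.

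The threshold still has to be chosen. We do not treat unbounded functionals, or functionals that depend on small values outside the cluster, such as those defining the large deviation and ruin indices.

\section{Examples}\label{sec:examples}
\subsection{Geometrically mixing series}
Let $\beta_j$ decay geometrically, and let $n^\epsilon\le k_n\le n^{2/3-\epsilon}$ for some $\epsilon>0$. Then \eqref{eq:rates} holds with $\ell_n=\lceil\log^2n\rceil$. Geometric mixing and anticlustering hold for the usual AR(1) and ARCH(1) models; see \cite{book}. We keep these choices of $k_n$ and $\ell_n$ below.

\subsection{A moving maximum}
Let $X_j=\max(\varepsilon_j,c\,\varepsilon_{j-1})$, with i.i.d.\ unit Fr\'echet $\varepsilon_j$ and $0<c<1$. Take $H=\ind{\exc\ge2}$. Then $\mu(H)=c$ and $\mu_2(H)=1$, so $\sigma^2=c(1-c)$ and $\delta=1-c$. Assumption~\ref{hyp} and $\mathcal G(1)$ follow from $1$-dependence.

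Under the conditioning in \eqref{eq:bias}, $\varepsilon_0$ is conditioned to exceed $u_n$ and later innovations are unaffected. Hence $\mu_n(H)=c+O(r_np)$, and \eqref{eq:bias} holds.

The limiting second moment of the Ferro--Segers estimator is $(1+c)/(2c)$ times that of $\overline H_{\hr}$. This factor is $5.5$ for $c=0.1$, and is unbounded as $c\to0$. In the same limit $\sigma/\delta\to0$, so the extreme case of Theorem~\ref{thm:boot} is approached.

\subsection{A series without a limit law}
Take the max-stable storm process whose functions $f_i$ have two equal non-zero values, at a random distance that exceeds $r$ with probability $2^{-r}$. It is geometrically $\beta$-mixing \cite{eyi}, satisfies Assumption~\ref{hyp}, and has $\vartheta=1/2$. For $H=\ind{\exc=1}$ we have $\mu(H)=\sigma=\delta=0$ and $\mu_n(H)=O(2^{-r_n})$.

All but $O_P(\Delta_n)$ of the storms meeting $\{1,\dots,n\}$ are clusters of $\cP_{r_n}$. So Step 3 of Section~\ref{sec:proof-fs} applies with storms in place of marks. In its notation, $\gamma_n(r)\sim2^{-r}\sqrt{k_n/2}$ and $h_r=2g_r$. Along a subsequence on which the fractional part of $\log_2\sqrt{k_n/2}$ tends to $x$, this gives
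\[
\Psi(z)=2\max\{2^{x+j}:\ j\in\Zset,\ 2^{x+j}\le z\}\qquad\text{for almost all }z>0\;.
\]
The law of $\Psi(Z)$ depends on $x\in[0,1)$. For $k_n=\lfloor\sqrt n\rfloor$ every $x$ occurs, so $\sqrt{k_n}\,\overline H_{\fr}$ has no limit law.

\section{Proofs}\label{sec:proofs}
Sections~\ref{sec:det}--\ref{sec:coupling} contain three tools: a deterministic analysis of the rule, a bound on close pairs in a Poisson process, and a coupling. The first two suffice for the optimality theorems. The remaining subsections prove the results in the order in which they were stated.

\subsection{Two properties of the rule}\label{sec:det}
\begin{lemma}\label{lem:det}
\begin{enumerate}[(i)]
\item $\hr$ minimizes $t\mapsto C_t+2C_{\hr}^2\,t/n$ over the integers $t\ge0$.
\item Let $r\ge0$ be an integer, $\kappa,R\ge0$ and $B=\kappa^2/n$. Suppose that
\[
|C_r-\kappa|\le\kappa/20+R\;,\qquad C_r-C_t\le R+\tfrac54Bt\quad\text{for all }t\ge r\text{ with }\kappa t\le n\;.
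\]
Then $|C_{\hr}-C_r|\le148(R+\frac54Br)+2N^2r/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:rule}, no $t>\hr$ gives a smaller value. A minimizer $t<\hr$ would itself satisfy the inequalities in \eqref{eq:rule}, since $C_t\ge C_{\hr}$. This is impossible.

(ii) If $\hr\le r$, then \eqref{eq:rule} gives $0\le C_{\hr}-C_r\le2N^2r/n$. Let $\hr>r$ and put $R'=R+\frac54Br$. If $R'>\kappa/140$, then $C_r-C_{\hr}\le C_r\le1.05\kappa+R'\le148R'$.

Assume $R'\le\kappa/140$. For $\kappa t>n$, the second inequality in the hypothesis follows from the first, so it holds for all $t\ge r$. Let $r_1$ minimize $C_t+\frac32Bt$ over $t\ge r$, and put $h=C_r-C_{r_1}$. Then
\[
\tfrac32B(r_1-r)\le h\le R'+\tfrac54B(r_1-r)\le R'+\tfrac56h\;.
\]
Thus $h\le6R'$ and $C_{r_1}\ge0.95\kappa-7R'\ge0.9\kappa$. For $t>r_1$ we get
\[
C_{r_1}-C_t\le\tfrac32B(t-r_1)\le2C_{r_1}^2(t-r_1)/n\;.
\]
Hence $\hr\le r_1$ and $C_r-C_{\hr}\le h\le6R'$.
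\end{proof}

\subsection{Close pairs in a Poisson process}
Consider a stationary Poisson process of bounded non-empty subsets of $\Rset$, or of $\Zset$, with rate $\lambda$. Single points are allowed. Put $\kappa=n\lambda$ and $B=n\lambda^2$. Let $M$ be the number of sets whose maximum is in $(0,n]$. For $0\le s\le t$, let $U(s,t)$ be the number of pairs $(F_1,F_2)$ of sets with $\max F_1\in(0,n]$ and $\min F_2-\max F_1\in(s,t]$.

\begin{lemma}\label{lem:pairs}
We have $\E[U(s,t)]=B(t-s)$, with $s,t$ replaced by their integer parts on $\Zset$, and $\var\,U(s,t)\le(1+4\lambda t)\E[U(s,t)]$. The variable
\[
R_0=(|M-\kappa|-\kappa/20)_++\sup_{0\le t\le5/\lambda}\{U(0,t)-\tfrac54Bt\}
\]
satisfies $\pr(R_0>x)\le\cst/x$ for all $x>0$.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. Write $U=\sum f(F_1,F_2)$, where $f$ is an indicator and $f(F_1,F_2)f(F_2,F_1)=0$. The multivariate Mecke formula \cite[Theorem 4.4]{last} gives $\E U=\iint f$ and $\var\,U=\E U+\int g^2$. Here $g(F_1)=\int\{f(F_1,\cdot)+f(\cdot,F_1)\}$, and integrals are taken against the intensity. The bound follows from $g\le2\lambda t$ and $\int g=2\E U$.

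The first term of $R_0$ is at most $5(M-\kappa)^2/\kappa$, which has mean $5$. For the second, let $t_j=(5/\lambda)1.1^{-j}$, $j\ge0$. By Chebyshev's inequality,
\[
\sum_j\pr\big(U(0,t_j)>1.1Bt_j+x\big)\le\sum_j\frac{21Bt_j}{(Bt_j/10+x)^2}\le\frac{\cst}{x}\;.
\]
Outside these events, monotonicity gives $U(0,t)\le1.21Bt+x$ for all $t\le5/\lambda$.
\end{proof}

\subsection{Coupling}\label{sec:coupling}
We use Berbee's lemma \cite{berbee}. Let $W$ and $\eta$ take values in Polish spaces. There is then a function $\eta'$ of $W$, $\eta$ and an independent uniform variable, such that $\eta'$ has the law of $\eta$, is independent of $W$, and $\pr(\eta'\ne\eta)=\beta(\sigma(W),\sigma(\eta))$. Applied to each term of a sequence, with $W$ the preceding terms and a fresh uniform variable each time, it produces an independent sequence. The argument below is a sequential coupling in the manner of Serfling \cite{serfling}; see also \cite{barbour} for compound Poisson approximation of exceedances.

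Fix a level $v$ and an integer $1\le\ell\le n$, and put $q=\pr(|\bX_0|>v)$. Call the block $J_j=((j-1)\ell,j\ell]$ \emph{occupied} if it contains an exceedance of $v$, and \emph{empty} otherwise. Define $\lambda$ by
\[
\lambda\ell=\pr(J_0\text{ is empty and }J_1\text{ is occupied})\;,\qquad\text{so that }\lambda\le\min(q,1/\ell)\;.
\]
We shall construct a Poisson process $\tau_1<\tau_2<\cdots$ on $(0,\infty)$ with rate $\lambda$. It has i.i.d.\ marks $\xi_i\in(\Rset^d)^{2\ell}$, which are independent of the times and contain an exceedance of $v$. Let $M=\#\{i:\tau_i\le n\}$ and $\kappa=n\lambda$. An index $i\le M$ with $\tau_i\in J_j$ is \emph{good} if:
\begin{itemize}
\item $\tau_i$ is the only Poisson point in $J_j$, and $\xi_i$ is the stretch of $\bX$ over $J_j\cup J_{j+1}$;
\item $J_j$ is occupied, while $J_{j-2},J_{j-1},J_{j+2},J_{j+3}$ are empty and lie in $(0,n]$.
\end{itemize}
An occupied block meeting $(0,n]$ is \emph{stray} if it is not one of the blocks $J_j,J_{j+1}$ of a good index. Let $D$ be the number of stray blocks plus the number of indices $i\le M$ that are not good.

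\begin{lemma}\label{lem:coupling}
On an extension of the probability space, the marked Poisson process can be constructed so that $\E D\le\cst\,(1+nq^2\ell+n\beta_\ell/\ell)$.
\end{lemma}
\begin{proof}
Put $\pi=\ell q$, $\epsilon=\pi^2+\beta_\ell$ and $m_n=\lceil n/\ell\rceil$. Two distinct non-adjacent blocks are both occupied with probability at most $\epsilon$. Let $\eta_j$ be the stretch of $\bX$ over $J_j\cup J_{j+1}$ if $J_{j-1}$ is empty and $J_j$ is occupied. Otherwise let $\eta_j=\emptyset$.

Fix $j$. Let $W=(\eta_i)_{i<j}$, and obtain $W'$ from $W$ by setting the last three entries to $\emptyset$. The block $J_{j-2}$ separates the observations that determine $W'$ from those that determine $\eta_j$. The signed measure $\pr_{(W,\eta_j)}-\pr_W\otimes\pr_{\eta_j}$ has zero first marginal. Its variation on $\{\eta_j=\emptyset\}$ is therefore at most its variation on $\{\eta_j\ne\emptyset\}$. On the latter set we replace $W$ by $W'$, and obtain
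\begin{align*}
\beta(\sigma(W),\sigma(\eta_j))&\le2\pr(W\ne W',\eta_j\ne\emptyset)+2\beta_\ell+2\pr(W\ne W')\pr(\eta_j\ne\emptyset)\\
&\le4\epsilon+2\beta_\ell+6\pi^2\le10\epsilon\;.
\end{align*}
We used that $\eta_{j-1}$ and $\eta_j$ cannot both differ from $\emptyset$. Berbee's lemma gives i.i.d.\ $\eta_j'$, $j\ge1$, with $\pr(\eta_j'\ne\eta_j)\le10\epsilon$.

Put $P_j=0$ if $\eta'_j=\emptyset$. Otherwise draw $P_j$ independently, in such a way that its unconditional law is Poisson with mean $\lambda\ell$. This is possible because $1-e^{-\lambda\ell}\le\lambda\ell$. Place $P_j$ independent uniform points in $J_j$. Give the first one drawn the mark $\eta'_j$, and give the others independent marks with the law of $\eta_1$ given $\eta_1\neq\emptyset$. This defines the marked Poisson process. Both $\pr(P_j\ne\ind{\eta'_j\ne\emptyset})$ and $\E[P_j\ind{P_j\ge2}]$ are at most $\pi^2$.

Call $j\le m_n$ \emph{exceptional} in each of the following cases:
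\begin{itemize}
\item $j\le4$ or $j\ge m_n-4$;
\item two non-adjacent blocks among $J_{j-3},\dots,J_{j+3}$ are occupied;
\item $\eta_l'\ne\eta_l$ or $P_l\ne\ind{\eta_l'\ne\emptyset}$, for $l=j-1$ or $l=j$.
\end{itemize}
Suppose $j$ is not exceptional. Then any Poisson point in $J_j$ is good. If $J_j$ is occupied, there is a good point in $J_j$ when $J_{j-1}$ is empty, and in $J_{j-1}$ otherwise. So $D$ is at most the sum of $1+P_j$ over the exceptional $j$. The mean of this sum is at most $\cst\,(1+m_n\epsilon)$.
\end{proof}

Take any threshold $w\ge v$. For a good index $i$, the exceedances of $w$ in $J_j\cup J_{j+1}$, if there are any, form a cluster of $\cP_{2\ell}$. We call it a \emph{good cluster}. It has diameter less than $2\ell$, lies within distance $2\ell$ of $\tau_i$, and is contained in $(2\ell,n-2\ell]$. All other exceedances lie in stray blocks. A block meets at most one cluster and contains at most one anchor. Hence, for all $w\ge v$ and $H\in\cH$,
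\begin{equation}\label{eq:approx}
\Big|S_{2\ell}(H)-\sum_{i\le M}H(\xi_i/w)\Big|\le\|H\|D\;,\qquad
\Big|A_{2\ell}(H)-\sum_{i\le M}H(\xi_i/w)\Big|\le\|H\|D\;.
\end{equation}
At most $2D$ gaps larger than $2\ell$ are adjacent to a cluster that is not good. Every other gap in $(2\ell,t]$ determines its own pair of Poisson points at distance at most $t+4\ell$. Thus, for all $w\ge v$ and $t\ge2\ell$,
\begin{equation}\label{eq:gaps}
C_{2\ell}-C_t\le2D+U(0,t+4\ell)\;.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
We use Lemma~\ref{lem:coupling} with $\ell=\ell_n$.

\paragraph{Deterministic threshold.} Take $v=w=u_n$, so that $\E D=O(\Delta_n)$. By \eqref{eq:approx}, $|C_{r_n}-M|\le D$. By \eqref{eq:gaps} and $\lambda\ell\le1$, the hypotheses of Lemma~\ref{lem:det}(ii) hold for $r=r_n$ with
\begin{equation}\label{eq:R}
R=2D+R_0+5B\ell=O_P(\Delta_n)\;.
\end{equation}
Since $N=O_P(k)$, we get $|C_{\hr}-C_{r_n}|=O_P(\Delta_n)$. Now \eqref{eq:lip} and \eqref{eq:approx} give \eqref{eq:main}.

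\paragraph{Random threshold.} Take $v=s_0u_n$ with $s_0^{-\alpha}=1.01$. Again $\E D=O(\Delta_n)=o(k)$. Let $s\ge s_0$ and $H\in\cH_c$. Take expectations in \eqref{eq:approx} for the first-exceedance anchor, and use \eqref{eq:tail}. This gives $\kappa\E[H(\xi_1/(su_n))]/k\to s^{-\alpha}\nus(H)$. In particular $\kappa/k\to1.01\,\vartheta$. The Poisson sum has variance at most $\kappa\|H\|^2$, so
\begin{equation}\label{eq:lln}
\frac1k\sum_{i\le M}H(\xi_i/(su_n))\convp s^{-\alpha}\nus(H)\;.
\end{equation}

At the threshold $su_n$ we have $N\ge S_{r_n}(\exc\wedge j)$ for every $j$. As $\nus(\exc)=1$, it follows that $N/k\ge s^{-\alpha}-o_P(1)$. Since also $\E[N]/k\to s^{-\alpha}$, we get $N/k\convp s^{-\alpha}$. Therefore $s_0u_n\le\widehat u_n\le u_n/s_0$ with probability tending to one.

On this event, \eqref{eq:lln} and monotonicity show that the number of $i\le M$ whose mark exceeds $\widehat u_n$ lies between $(1.01^{-2}-o_P(1))\kappa$ and $(1+o_P(1))\kappa$. So at $w=\widehat u_n$ we have $|C_{r_n}-\kappa|\le\kappa/20+D$ with probability tending to one. The bounds \eqref{eq:approx} and \eqref{eq:gaps} hold for all $w\ge v$ simultaneously. Hence Lemma~\ref{lem:det}(ii) applies with \eqref{eq:R} and $N\le k$, and \eqref{eq:main} follows as before.

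\paragraph{Central limit theorems.} Part (i) is immediate from \eqref{eq:main}. For (ii), take $v=w=u_n$. As above, $\kappa\sim\vartheta k$ and \eqref{eq:lln} holds with $s=1$. Taking expectations in \eqref{eq:approx} for $H$ and for $\ind{\exc\ge1}$ gives
\begin{equation}\label{eq:marks}
\big|\E[H(\xi_1/u_n)]-\mu_n(H)\big|\le2\|H\|\,\E D/\kappa=o(k^{-1/2})\;.
\end{equation}
Put $\tH=H-\mu(H)\ind{\exc\ge1}$, so that $\overline H_r-\mu(H)=S_r(\tH)/C_r$, and
\[
G_n=\kappa^{-1/2}\sum_{i\le M}\tH(\xi_i/u_n)\;.
\]
The summands are bounded and i.i.d. Their mean is $o(k^{-1/2})$ by \eqref{eq:bias} and \eqref{eq:marks}, and their variance tends to $\sigma^2$. Since $M/\kappa\convp1$, the conditional law of $G_n$ given the Poisson times converges in probability to $N(0,\sigma^2)$. By \eqref{eq:main} and \eqref{eq:approx},
\begin{equation}\label{eq:Gn}
S_{\hr}(\tH)=S_{r_n}(\tH)+o_P(\sqrt\kappa)=\sqrt\kappa\,G_n+o_P(\sqrt\kappa)\;,\qquad C_{\hr}/\kappa\convp1\;.
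\end{equation}
This proves the convergence in (ii). The statement on the empirical variance follows from \eqref{eq:lln} for $H$ and $H^2$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}\label{sec:proof-bias}
Keep $v=w=u_n$. For $i<M$, call the spacing $(\tau_i,\tau_{i+1})$ \emph{regular} if $i$ and $i+1$ are good and no stray block lies between their clusters. A regular spacing corresponds to a gap larger than $r_n$, and the two lengths differ by at most $4\ell$. At most $2D$ spacings are not regular. At most $2D$ gaps larger than $r_n$ do not come from a regular spacing.

We have $\sqrt\kappa\lambda t_n\to x:=\vartheta^{3/2}y$ and $\kappa\lambda\ell=o(\sqrt\kappa)$. Call a spacing \emph{short} if its length is at most $t_n+4\ell$. The successive spacings of the Poisson process are i.i.d.\ exponential and $M/\kappa\convp1$. Therefore:
\begin{itemize}
\item there are $x\sqrt\kappa+o_P(\sqrt\kappa)$ short spacings;
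\item $o_P(\sqrt\kappa)$ of them are longer than $t_n-4\ell$;
\item $O_P(1)$ of them are adjacent to another short spacing.
\end{itemize}
Discard the short spacings of the last two kinds. Discard also those which are irregular, adjacent to an irregular spacing, first or last, or within $2t_n$ of an end of $(0,n]$. In total, $o_P(\sqrt\kappa)$ are discarded.

Each remaining short spacing joins exactly two good clusters into a cluster of $\cP_{t_n}$ of diameter at most $t_n$. The other gaps in $(r_n,t_n]$ number $o_P(\sqrt\kappa)$, and closing one of them changes the sum of $H$ over the clusters by at most $3\|H\|$. Hence $C_{r_n}-C_{t_n}=x\sqrt\kappa+o_P(\sqrt\kappa)$ and
\[
S_{t_n}(H)-S_{r_n}(H)=\sum_{i\in\mathcal I}\big\{H((\xi_i,\xi_{i+1})/u_n)-H(\xi_i/u_n)-H(\xi_{i+1}/u_n)\big\}+o_P(\sqrt\kappa)\;,
\]
where $\mathcal I$ indexes the short spacings not adjacent to another short one.

The set $\mathcal I$ depends only on the Poisson times. Given these, the summands are i.i.d.\ and bounded. By \eqref{eq:tail} and \eqref{eq:marks}, the list of exceedances of $\xi_1/u_n$ converges weakly to that of $\bY^\circ$. So the mean of the summands tends to $\mu_2(H)-2\mu(H)$. Since $x\sqrt\kappa/\sqrt k\to y\vartheta^2$, the law of large numbers and \eqref{eq:main} prove the claim for $S_{t_n}$.

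The joined pairs contribute equally to $S_{t_n}$ and $A_{t_n}$, by Section~\ref{sec:runs}. So do the unmerged good clusters in $(t_n,n-t_n]$. The remaining clusters meet $o_P(\sqrt\kappa)$ occupied blocks, each containing at most one anchor. Thus $A_{t_n}(H)-S_{t_n}(H)=o_P(\sqrt\kappa)$. \qed

\medskip
We record a uniform version. Apply the above to $\tH$ on a finite grid of values of $x$. Between grid points use \eqref{eq:lip} and the monotonicity of $C_t$, and then refine the grid. For every $x_0$, uniformly in $r_n\le t\le x_0/(\lambda\sqrt\kappa)$, this yields
\begin{equation}\label{eq:uniform}
C_{r_n}-C_t=\kappa\lambda t+o_P(\sqrt\kappa)\;,\qquad S_t(\tH)-S_{r_n}(\tH)=\delta\kappa\lambda t+o_P(\sqrt\kappa)\;.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-oracle}
In this subsection and the next, $\lambda,\kappa,B,M,U$ and $R_0$ refer to the Poisson process of storms. Let $\chi(r)$ be the mean number of links of $F$ longer than $r$.

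\paragraph{Step 1: a bound for all storm processes.} Let $\bar p\ge\max(\lambda\E|F|,1/n)$. For $r\ge1$ put $W(r)=\kappa\chi(r)+n\bar p^2r$. We show that, uniformly in the process and in $r$,
\begin{equation}\label{eq:crude}
\E[L(r)]\le3W(r)\;,\qquad L(\hr)+|C_{\hr}-M|=O_P(1+W(r))\;.
\end{equation}
All means are computed with the Mecke formula.

A false link of $\cP_r$ joins points of two different storms. The mean number of false links is thus at most $n\bar p^2r$. A missed true link is longer than $r$, or has a point of another storm between its ends, or ends after $n$. Counting only links of length at most $r$ in the last two cases, the means are at most $\kappa\chi(r)$, $n\bar p^2r$ and $\bar pr$. This proves the first claim.

The number $C_r$ counts the exceedance times that start no link of $\cP_r$. It differs by at most $L(r)$ from the number of those that start no true link. That number differs from $M$ by at most the number of storms that end in $(0,n]$ at a point of another storm. So $\E|C_r-M|\le4W(r)$.

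Consider a gap in $(r,t]$, and choose a storm through each of its ends. If the left end is the last point of its storm and the right end is the first point of its storm, the pair is counted in $U(0,t)$. Otherwise the left end starts, or the right end finishes, a storm link longer than $r$. Hence $C_r-C_t\le U(0,t)+R_1$ for all $t\ge r$, where $\E R_1\le2\kappa\chi(r)$.

Apply Lemma~\ref{lem:det}(ii) with $R=R_0+R_1+|C_r-M|$, and note that $\E N\le n\bar p$. We get $|C_{\hr}-C_r|=O_P(1+W(r))$. Since $|L(\hr)-L(r)|\le|C_{\hr}-C_r|$, \eqref{eq:crude} follows.

\paragraph{Step 2: false links.} From now on the law of $F$ is fixed, $\lambda\to0$ and $\bar p=\lambda/\vartheta$. Let $V(t)$ be the number of false links of $\cP_t$. This partition has $N-C_t-V(t)$ true links, so
\begin{equation}\label{eq:loss}
L(t)=C_t+2V(t)+\text{a term not depending on }t\;.
\end{equation}
Let $s\le t$ be deterministic integers with $\lambda t\to0$. A pair of storms counted in $U(s,t)$ gives its own false link, unless a third storm meets the closed interval between them or the second storm starts after $n$. The mean number of such exceptions is at most $Bt\{\bar p(t+1)+t/n\}$. Therefore
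\begin{equation}\label{eq:V1}
\E\big[U(s,t)-V(t)+V(s)\big]_+=o(Bt)\;.
\end{equation}
Conversely, the left end of a false link with length in $(s,t]$ either ends a storm or starts a storm link longer than $s$. Such points have rate $\lambda(1+\chi(s))$. The symmetric statement holds for the right end, which lies in a different storm. The number of all such pairs of points dominates both $V(t)-V(s)$ and $U(s,t)$. Its mean is $B(t-s)(1+\chi(s))^2$. Hence
\begin{equation}\label{eq:V2}
\E\big[V(t)-V(s)-U(s,t)\big]_+\le Bt\{(1+\chi(s))^2-1\}\;.
\end{equation}

\paragraph{Step 3: the order of $\omega_n$.} Let $\bar\omega_n=\min_{r\ge1}\{\kappa\chi(r)+Br\}$ and $t_n=\bar\omega_n/B\ge1$. As $\E|F|<\infty$, we have $\chi(r)\to0$. So $\lambda t_n=\bar\omega_n/\kappa\to0$. By \eqref{eq:crude}, $\omega_n\le3\vartheta^{-2}\bar\omega_n$.

For $r\ge t_n/2$, \eqref{eq:V1} gives $\E[L(r)]\ge\E[V(\lceil t_n/2\rceil)]\ge(\frac12-o(1))\bar\omega_n$. For $1\le r<t_n/2$, the definition of $\bar\omega_n$ gives $\kappa\chi(r)\ge\bar\omega_n/2$. For large $n$ this is also true for $r=0$, because $\chi(0)=1/\vartheta-1>0$. All true links longer than $r$ are missed by $\cP_r$, and their mean number is
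\[
n\sum_{j>r}\big(1-e^{-\lambda\{\chi(j-1)-\chi(j)\}}\big)\ge(1-\lambda\chi(0))\,\kappa\chi(r)\;.
\]
Thus $\omega_n\asymp\bar\omega_n\ge B$, and $B\asymp k^2/n$. With \eqref{eq:crude}, this proves $L(\hr)=O_P(1+\omega_n)$ and $C_{\hr}/\kappa\convp1$.

\paragraph{Step 4: the sharp bound.} Let $\omega_n\to\infty$, and let $r^\circ$ minimize $L$. Both $L(\hr)$ and $L(r^\circ)$ are $O_P(\omega_n)$. By \eqref{eq:V1} and Lemma~\ref{lem:pairs}, $V(\lceil xt_n\rceil)\ge(x-o_P(1))\bar\omega_n$ for every $x>0$. Hence $\hr$ and $r^\circ$ are $O_P(t_n)$.

If $s$ is fixed and $\chi(s)>0$, the number of true links longer than $s$ is of exact order $\kappa$ in probability. Since $\omega_n=o(\kappa)$, both run lengths exceed $s$ with probability tending to one. So there are deterministic integers $s_n$ with $\chi(s_n)\to0$ and $\pr(\min(\hr,r^\circ)\ge s_n)\to1$. Take the first zero of $\chi$ if there is one, and a slowly diverging sequence otherwise.

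By \eqref{eq:V1}, \eqref{eq:V2} and Lemma~\ref{lem:pairs},
\[
V(t)-V(s_n)=B(t-s_n)+o_P(\omega_n)
\]
for every deterministic sequence of integers $t\in[s_n,xt_n]$. By monotonicity this holds uniformly over such integers. Now \eqref{eq:loss} and Lemma~\ref{lem:det}(i) give
\begin{align*}
0\le L(\hr)-L(r^\circ)&=C_{\hr}-C_{r^\circ}+2B(\hr-r^\circ)+o_P(\omega_n)\\
&\le2(B-C_{\hr}^2/n)(\hr-r^\circ)+o_P(\omega_n)=o_P(Bt_n)+o_P(\omega_n)\;.
\end{align*}
Since $Bt_n=\bar\omega_n\asymp\omega_n$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
(i) If $F$ has $g\ge1$ links longer than $2\ell$, then $\max F-\ell+1\ge g\ell$. So $\lambda\chi(2\ell)\le b_\ell/\ell$. Apply \eqref{eq:crude} with $\bar p=p$ and $r=2\ell$, and minimize over $\ell$.

(ii) For large $n$, let $r$ be the largest integer with $b_r\ge p^2r^2$. Taking $\ell=r+1$ gives $\Delta_n(b)\le2np^2(r+1)\le4np^2r$. Also $rp\to0$, because $rp\le\sqrt{b_r}$, $b_j\to0$ and $p\to0$.

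Let each singleton $\{i\}$ be a storm with intensity $p/2$. Let each pair $\{i,i+j\}$ with $1\le j\le r$ be a storm with intensity $p^2$. The values on all storms are i.i.d.\ Pareto variables above $u_n$, and the functions vanish elsewhere. Then $\lambda\E|F|=p/2+2rp^2\le p$ for large $n$. The quantity $\lambda\E(\max F-j+1)_+$ vanishes for $j>r$, and is at most $p^2r^2\le b_j$ for $j\le r$. So the process belongs to $\mathcal M(p,b)$.

Take $\lfloor n/(r+1)\rfloor$ consecutive windows of $r+1$ sites in $\{1,\dots,n\}$. Call a window \emph{ambiguous} if the storms meeting it are either one pair contained in it, or two singletons at different sites. This has probability
\[
\binom{r+1}{2}\Big(p^2+\frac{p^2}4\Big)(1+o(1))\;.
\]
The indicators of these events are $1$-dependent. Since $np^2r\to\infty$, the number of ambiguous windows is $(\frac58+o_P(1))np^2r$.

Condition on the set of ambiguous windows, on the storms that meet none of them, and on the data. The storms contained in different windows are independent, and the values carry no information on their type. So the two exceedances of an ambiguous window form a true link with conditional probability $4/5$, independently across windows. Whatever a declustering decides about these links, its errors are conditionally independent and each has probability at least $1/5$. Its loss is therefore at least $(\frac18-o_P(1))np^2r\ge(\frac1{32}-o_P(1))\Delta_n(b)$. \qed

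\subsection{Proof of Theorem~\ref{thm:fs}}\label{sec:proof-fs}
We return to the coupling with $v=w=u_n$ and to the notation of Section~\ref{sec:proof-bias}. Put $e_i=\lambda(\tau_{i+1}-\tau_i)$ and $Z_n=(K-C_{r_n})/\sqrt\kappa$.

\paragraph{Step 1: the estimated number of clusters.} We first bound the largest gap. By Berbee's lemma and \eqref{eq:rates}, the even blocks in $(0,n]$ coincide with independent ones with probability tending to one. Each is occupied with probability at least $\lambda\ell$. Arrange them in consecutive groups of $\lceil\log\kappa/(\lambda\ell)\rceil$. There are at most $\kappa/\log\kappa$ complete groups, and under independence each is entirely empty with probability at most $1/\kappa$. So the longest stretch without exceedances is $O_P(\lambda^{-1}\log k)$. Also $\max_{i<M}e_i=O_P(\log k)$.

It follows that $\lambda\sum T_i=\kappa+O_P(\log k)$, while $\sum_{i<M}e_i=\kappa+O_P(1)$. Next compare $\lambda^2\sum T_i^2$ with $\sum_{i<M}e_i^2$. Gaps of length at most $r_n$ contribute at most $\lambda^2r_nn$. The regular spacings and their gaps contribute a total difference of at most $8\lambda\ell\kappa$. The remaining terms contribute $O_P(D\log^2k)$. Finally, $\lambda N$ and $\lambda^2n$ are $O_P(\Delta_n)$. By \eqref{eq:rates},
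\begin{equation}\label{eq:moments}
\lambda\sum_i(T_i-1)=\sum_{i<M}e_i+o_P(\sqrt\kappa)\;,\qquad
\lambda^2\sum_i(T_i-1)(T_i-2)=\sum_{i<M}e_i^2+o_P(\sqrt\kappa)\;.
\end{equation}
Hence $K=2(\sum_{i<M}e_i)^2/\sum_{i<M}e_i^2+o_P(\sqrt\kappa)$. A Taylor expansion and $|C_{r_n}-M|\le D$ give
\[
Z_n=\kappa^{-1/2}\sum_{i<M}\big(2e_i-1-e_i^2/2\big)+o_P(1)\;.
\]
For a standard exponential variable, the summand has mean $0$ and variance $1$. By Anscombe's theorem, $Z_n\convd Z$. The leading term depends only on the Poisson times, so $(G_n,Z_n)\convd(\sigma G,Z)$.

In view of \eqref{eq:Gn}, it remains to show that $C_{\fr}/\kappa\convp1$ and that, along a subsequence,
\begin{equation}\label{eq:goal}
\kappa^{-1/2}\{S_{\fr}(\tH)-S_{r_n}(\tH)\}=\Psi(Z_n)+o_P(1)\;.
\end{equation}

\paragraph{Step 2: too few clusters.} On $\{Z_n<0\}$, $\fr$ is the first $t>r_n$ with $C_{r_n}-C_t\ge|Z_n|\sqrt\kappa$. Since $\kappa\lambda=o(\sqrt\kappa)$, \eqref{eq:uniform} gives $\sqrt\kappa\lambda\fr=|Z_n|+o_P(1)$ on this event. Both claims follow there, with $\Psi(z)=\delta|z|$.

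\paragraph{Step 3: too many clusters.} On $\{Z_n\ge0\}$ we have $\fr\le r_n$ and $C_{r_n}\le C_{\fr}\le K$, which gives the first claim. For $0\le r\le r_n$, let $g_r(\xi)$ be the number of gaps larger than $r$ between the exceedances of a mark $\xi$. Let $h_r(\xi)$ be the change in the sum of $\tH$ caused by cutting these gaps. The stray blocks and the marks of indices that are not good contain at most $2\ell D=o_P(\sqrt\kappa)$ exceedances. So, uniformly in $r\le r_n$,
\[
C_r-C_{r_n}=\sum_{i\le M}g_r(\xi_i)+o_P(\sqrt\kappa)\;,\qquad
S_r(\tH)-S_{r_n}(\tH)=\sum_{i\le M}h_r(\xi_i)+o_P(\sqrt\kappa)\;.
\]
Let $c_0=3\|\tH\|$ and $f_r=h_r+c_0g_r$. Then $g_r$ and $f_r$ are non-increasing in $r$, with $g_r\le2\ell$ and $0\le f_r\le2c_0g_r$. Put $\gamma_n(r)=\sqrt\kappa\,\E[g_r(\xi_1)]$ and $\phi_n(r)=\sqrt\kappa\,\E[f_r(\xi_1)]$. These are the means of
\[
\kappa^{-1/2}\sum_{i\le M}g_r(\xi_i)\qquad\text{and}\qquad\kappa^{-1/2}\sum_{i\le M}f_r(\xi_i)\;.
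\]
The variances of both normalized sums are $O(\ell\gamma_n(r)/\sqrt\kappa)=o(\gamma_n(r))$.

For $z>0$ let $\rho_n(z)=\min\{r\ge0:\gamma_n(r)\le z\}$. The functions $\gamma_n\circ\rho_n$ and $\phi_n\circ\rho_n$ are non-decreasing, and are bounded by $z$ and $2c_0z$. By Helly's theorem, along a further subsequence they converge pointwise to non-decreasing functions $\gamma$ and $\phi$.

Fix $0<z_1<z_2$ and $\epsilon>0$. Apply Chebyshev's inequality at $\rho_n(z_1)$, and at $\rho_n(z_2)-1$ if this is non-negative. Outside an event of vanishing probability,
\[
z_1+\epsilon\le Z_n\le z_2-\epsilon\quad\Longrightarrow\quad\rho_n(z_2)\le\fr\le\rho_n(z_1)\;.
\]
In that case the two normalized sums at $r=\fr$ lie in $[\gamma(z_1),\gamma(z_2)]$ and $[\phi(z_1),\phi(z_2)]$, up to $o_P(1)$. The limit law of $Z_n$ has a density, and $\gamma,\phi$ are continuous almost everywhere. Using finer and finer finite grids, we obtain \eqref{eq:goal} with $\Psi=\phi-c_0\gamma$ on $(0,\infty)$.

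\paragraph{Step 4: bounded gaps.} Assume $\mathcal G(m)$. By Markov's inequality, $C_m-C_{r_n}=o_P(\sqrt\kappa)$. So \eqref{eq:uniform} extends to all $m\le t\le x_0/(\lambda\sqrt\kappa)$.

If $m\ge1$, the indicator of having a gap equal to $m$ belongs to $\cH_c$. By \eqref{eq:lln}, the fraction of clusters of $\cP_{r_n}$ with such a gap has a positive limit. Hence $C_{m-1}>K$ with probability tending to one. For every $m\ge0$ we thus have $\pr(\fr\ge m)\to1$. Together with Step 2, this gives
\begin{equation}\label{eq:fr}
\sqrt\kappa\lambda\fr=(Z_n)_-+o_P(1)\;,
\end{equation}
and \eqref{eq:goal} holds along the whole sequence with $\Psi(z)=\delta z_-$. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}
Stars denote quantities computed from the bootstrap sample, and $o_P$ refers to the joint law of data and resampling. We write $S_t$ for $S_t(\tH)$. Note that $\cP^*_{\fr}$ consists exactly of the resampled clusters, so $C^*_{\fr}=C_{\fr}$.

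\paragraph{Step 1: dependence on the run length.} We show that, uniformly in $m\le t\le x_0/(\lambda\sqrt\kappa)$,
\begin{equation}\label{eq:star}
C_t^*=C_t+o_P(\sqrt\kappa)\;,\qquad S_t^*-S^*_{\fr}=S_t-S_{\fr}+o_P(\sqrt\kappa)\;.
\end{equation}
By monotonicity, \eqref{eq:lip} and \eqref{eq:uniform}, it is enough to treat a deterministic sequence $t$.

Suppose $t<\fr$. Then $C^*_t-C_{\fr}$ and $S_t^*-S^*_{\fr}$ are sums over the resampled clusters. Their conditional means are $C_t-C_{\fr}$ and $S_t-S_{\fr}$. Let $g_m(I)$ be the number of gaps larger than $m$ in a cluster $I$. The conditional variances are at most a constant times
\[
\sum_{I\in\cP_{\fr}}g_m(I)^2\le(C_m-C_{\fr})\max_{I\in\cP_{\fr}}g_m(I)\;.
\]
The first factor is $O_P(\sqrt\kappa)$. The second is $o_P(\sqrt\kappa)$. Indeed, only $o_P(\sqrt\kappa)$ gaps lie in $(m,r_n]$. By \eqref{eq:fr} and Section~\ref{sec:proof-bias}, all but $o_P(\sqrt\kappa)$ of the gaps in $(r_n,\fr]$ lie in distinct clusters. This proves \eqref{eq:star} in this case.

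Suppose $t\ge\fr$. The number $C_{\fr}-C_t^*$ of resampled gaps not exceeding $t$ is conditionally binomial, with mean $C_{\fr}-C_t=O_P(\sqrt\kappa)$. Only $O_P(1)$ of these gaps are adjacent to one another. Each of the others joins two independent draws from $\cP_{\fr}$. Up to $O_P(\sqrt\kappa)$ exceptions, the clusters of $\cP_{\fr}$ are those of the i.i.d.\ marks $\xi_1,\dots,\xi_M$. The conditional mean effect of one merger on the sum of $\tH$ is therefore, up to $o_P(1)$, a $V$-statistic of the marks with bounded kernel. It converges in probability to $\delta$. So $S_t^*-S^*_{\fr}=\delta(C_{\fr}-C_t)+o_P(\sqrt\kappa)$, and \eqref{eq:star} follows from \eqref{eq:uniform}.

\paragraph{Step 2: the bootstrap number of clusters.} Let $y_i$, $i<C_{\fr}$, be the gaps larger than $\fr$, multiplied by $\lambda$. The other gaps, multiplied by $\lambda$, are uniformly $o_P(1)$, and their sum is at most
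\[
\lambda r_nN+\lambda\fr\,|C_{r_n}-C_{\fr}|=o_P(\sqrt\kappa)\;.
\]
The bootstrap versions of this sum and of $N$ have the original values as conditional means. Hence
\[
K=\frac{2(\sum y_i)^2}{\sum y_i^2}+o_P(\sqrt\kappa)\;,\qquad
K^*=\frac{2(\sum y^*_i)^2}{\sum (y^*_i)^2}+o_P(\sqrt\kappa)\;.
\]
Apart from $O_P(\sqrt\kappa)$ terms of size $O_P(\log k)$, the $y_i$ match the $e_i$ within $4\lambda\ell$. So their empirical moments of order $j\le5$ converge in probability to $j!$.

By Lyapunov's theorem and the delta method, $Z_n^*=(K^*-K)/\sqrt\kappa$ is conditionally asymptotically $N(0,1)$. Its leading term depends only on the resampled gaps. Likewise, $G_n^*=(S^*_{\fr}-S_{\fr})/\sqrt\kappa$ is conditionally asymptotically $N(0,\sigma^2)$, and depends only on the resampled clusters. So the conditional law of $(G_n^*,Z_n^*)$ converges in probability to that of $(\sigma G^*,Z^*)$.

\paragraph{Step 3: conclusion.} If $m\ge1$, a fraction of the resampled clusters that is bounded away from zero in probability has a gap equal to $m$. So $\pr(\fr^*\ge m)\to1$. By \eqref{eq:uniform} and \eqref{eq:star}, $\sqrt\kappa\lambda\fr^*=(Z_n+Z_n^*)_-+o_P(1)$, and therefore
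\begin{align*}
\sqrt\kappa\,\{\overline H^*-\mu(H)\}&=G_n+G_n^*+\delta(Z_n+Z_n^*)_-+o_P(1)\;,\\
\sqrt\kappa\,\{\overline H_{\fr}-\mu(H)\}&=G_n+\delta(Z_n)_-+o_P(1)\;.
\end{align*}
Subtraction gives the stated limit. Its conditional mean is continuous in $Z$, equals $\delta/\sqrt{2\pi}$ at $Z=0$, and tends to zero as $|Z|\to\infty$. So the limit is random if $\delta\ne0$.

Let $\sigma,\delta>0$. The event $\{\mu(H)<q_a^*\}$ occurs exactly when the conditional probability of $\{\overline H^*\le\mu(H)\}$ is less than $a$. This conditional probability converges in distribution to
\[
Q=\pr\big(\sigma(G+G^*)+\delta(Z+Z^*)_-\le0\mid G,Z\big)\;.
\]
As a function of $(G,Z)$, $Q$ is continuous and strictly decreasing in $G$. Its law is thus continuous, and $\pr(\mu(H)<q_a^*)\to\pr(Q<a)$.

Let $\Phi$ be the standard normal distribution function. We have $Q<\Phi(-G)$ everywhere, so by continuity $\pr(Q<a)>\pr(\Phi(-G)<a)=a$. As $\sigma/\delta\to0$, $Q$ converges to $\Phi(-G)\Phi(Z)$. This is a product of two independent uniform variables, which is less than $a$ with probability $a\{1+\log(1/a)\}$. \qed

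\end{document}
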